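# Correlated types can prevent convergence to Nash play in every equilibrium of a repeated game

Claude

*Autonomous unpublished manuscript*

**Abstract** With finitely many independent payoff types, every Bayesian equilibrium of a discounted repeated game leads to Nash play of the realized game. With correlated types, it is known that some equilibrium may fail to do so. This paper shows that all of them may fail. For each $\epsilon\in(0,1/2]$, I construct a three-player game with finitely many types and a prior within $\epsilon$ of independence in total variation. For every discount factor in $[\epsilon,1-\epsilon]$, its equilibrium path is unique and, with probability at least $1-\epsilon$, keeps all three players below their minmax payoffs forever. This holds on an open set of payoffs and priors. Three privately informed players are needed: with finitely many types and at most two such players, some equilibrium always converges.

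**Keywords** Repeated game, Bayesian learning, correlated types, equilibrium selection, minmax payoff.

**JEL Classification** C72, C73, D83

## 1 Introduction

Players who know only their own payoffs cannot be expected to begin at a Nash equilibrium of the game they are actually in. They may hope to get there by observing one another. Kalai and Lehrer (1993a, hereafter KL) prove that this happens in every Bayesian equilibrium of a discounted repeated game with finitely many independent types. Jordan (1995) obtains a related result for forecasts.

KL warn that independence matters once there are three players. Kim (2007), adapting an example of Fudenberg and Levine (1993), confirms the warning. In his example, two players share a secret, and a third accepts less than his minmax payoff forever because he expects the secret to be used against him if he deviates.

In that example, however, nothing compels the two players to behave as they do. They are indifferent among all outcomes, and the game has other equilibria in which play is Nash from the start. One could therefore regard the failure as a matter of equilibrium selection, to be removed by a refinement or a perturbation of payoffs. The question is whether a converging equilibrium always *exists*.

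This paper shows that it need not. Theorem 2 gives a three-player game in which all Bayesian equilibria have the same path. Everybody predicts this path exactly, nobody learns anything, and with probability close to one each player earns less than he would in any Nash equilibrium of the realized game. No refinement can help, and the result survives small changes in payoffs and in the prior. The prior can be pairwise independent and arbitrarily close to independent, and the players can be arbitrarily patient. The game is chosen after the bounds on correlation and patience have been fixed.

The mechanism is mutual deterrence. Each player would like to take an action that discloses his type. Whoever does so first leaves each opponent facing only one uncertain player, and hence with no correlation to fear. Both opponents then act at once, in their own interest. Their actions are correlated given the first player's type, and this hurts him. Thus the punishment that Kim assumes is here a consequence of optimization.

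Theorem 3 shows that the mechanism needs three privately informed players. If there are at most two, then a converging equilibrium exists for every finite type space, prior and payoff function, however many uninformed players take part. In particular, no choice of payoffs makes failure unavoidable under Kim's information structure.

Earlier results concern different phenomena. Foster and Young (2001) show that rational players can fail to approach Nash equilibrium with a continuum of independent types, where prediction itself breaks down. Nyarko (1994) obtains convergence to correlated equilibrium without independence. Weinstein and Yildiz (2013) make given behavior uniquely rationalizable over long finite horizons, whereas the present question concerns the tail of play. Fudenberg and He (2026) obtain non-Nash outcomes from correlated priors in a steady-state model of patient learning. The use of secret correlation to lower a minmax payoff is studied by Gossner and Tomala (2007).

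Section 2 sets up the model and recalls KL's theorem. Section 3 constructs the game. Section 4 proves the convergence result.

## 2 The convergence theorem of Kalai and Lehrer

There are $n$ players, who observe all past actions and have a common discount factor $\delta\in(0,1)$. The notation is as follows.

| | |
|---|---|
| $S=\prod_i S_i$ | Finite set of action profiles. |
| $\Theta=\prod_i\Theta_i$ | Finite set of type profiles. |
| $\mu\in\Delta(\Theta)$ | Common prior. The profile $\theta$ is drawn once, and player $i$ observes $\theta_i$. |
| $x_i(\theta_i,s)$ | Stage payoff of player $i$. |
| $h(t)$ | The first $t$ periods of a play path $h$. |
| $f_{h(t)}$ | Continuation of a behavior strategy profile $f$ after $h(t)$. |
| $m(f)$ | Distribution of play paths under $f$. |
| $\sigma_i(\theta_i)$ | Behavior strategy of type $\theta_i$. |

The *realized game* at $\theta$ is the complete information repeated game with stage payoffs $x_i(\theta_i,\cdot)$. Write $u_i(f)$ for its expected average discounted payoffs. An $\epsilon$-Nash equilibrium is a profile from which no player can gain more than $\epsilon$.

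A profile $\sigma$ is a *Bayesian equilibrium*, or simply an equilibrium, if every type with positive probability best responds. Equilibria exist as limits of equilibria of finite truncations (Fudenberg and Levine, 1983). Two standard facts will be used throughout. After a history with positive probability, an equilibrium induces an equilibrium for the posterior. Also, any action that a type takes with positive probability on the path yields that type's continuation payoff.

Distances between probability measures are in total variation.

DEFINITION 1. *An equilibrium $\sigma$ converges at $\theta$ if, for every $\epsilon>0$ and $m(\sigma(\theta))$-almost every $h$, the following holds for all large $t$: the realized game has an $\epsilon$-Nash equilibrium $\hat f$ such that $m(\sigma(\theta)_{h(t)})$ is within $\epsilon$ of $m(\hat f)$. It converges if it does so at every $\theta$ with $\mu(\theta)>0$.*

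KL measure closeness by likelihood ratios, which gives the same notion of convergence (see Kalai and Lehrer, 1994). Say that player $i$ has *independent beliefs* if $\mu(\cdot\mid\theta_i)$ is a product measure on $\Theta_{-i}$ for every $\theta_i$ with positive probability.

THEOREM 1. (Kalai and Lehrer, 1993a) *If every player has independent beliefs, then every equilibrium converges.*

The minmax payoff of type $\theta_i$ is

$$v_i(\theta_i)=\min_{\alpha_{-i}\in\prod_{j\ne i}\Delta(S_j)}\ \max_{s_i}\ x_i(\theta_i,s_i,\alpha_{-i}).$$

**Observation** An $\epsilon$-Nash equilibrium of the realized game gives player $i$ at least $v_i(\theta_i)-\epsilon$. Hence an equilibrium does not converge at $\theta$ if it forever repeats an action profile that gives some player less than his minmax payoff.

## 3 Failure in every equilibrium: A construction

THEOREM 2. *Let $0<\epsilon\le1/2$. There are finite action and type sets for three players, an action profile $w$, a nonempty open set $X$ of payoff functions, and a nonempty open set $\mathcal M\subset\Delta(\Theta)$ of priors, with the following properties.*

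*(i) For all $x\in X$, $\mu\in\mathcal M$ and $\delta\in[\epsilon,1-\epsilon]$, every equilibrium plays $w$ in every period with probability one.*

*(ii) For all $x\in X$ and $\mu\in\mathcal M$, with probability at least $1-\epsilon$, we have $x_i(\theta_i,w)<v_i(\theta_i)$ for all three players. Hence no equilibrium in (i) converges.*

*(iii) Every prior in $\mathcal M$ is within $\epsilon$ of an independent prior. Under one of them, types are pairwise independent and every equilibrium in (i) fails to converge with probability one.*

**Constants.** Fix an integer $K\ge1/\epsilon$ and put

$$p=\frac\epsilon2,\qquad g=\frac{16K^2}{p},\qquad M=\frac{32g^2K}{p},\qquad \ell=\lceil4K^2M\rceil,\qquad \xi=\frac1{4K}.$$

Throughout this section, $1/K\le\delta\le1-1/K$. A *value* is an expected discounted sum of payoffs, not multiplied by $1-\delta$. Note that $\sum_{t\ge0}\delta^t\le K$. The letters $i,j,k$ denote distinct players.

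**Types.** Let $Z=SL_2(\mathbb F_q)$, the group of $2\times2$ matrices of determinant one modulo a large prime $q$, and let $N=|Z|$. The prime is chosen last. Each player has an *active* type for each element of $Z$, and one further *idle* type.

A triple in $Z^3$ is *linked* if its product is the identity. Any two coordinates of a linked triple determine the third. The reference prior is

$$\mu^\circ=(1-p)\,(\text{uniform on }Z^3)+p\,(\text{uniform on linked triples}).$$

Under $\mu^\circ$, any two types are independent and uniform on $Z$.

Given $\theta_i=a$, each type $y\in Z$ of player $j$ has a unique *partner* $\bar y$, the type of player $k$ that makes the triple linked. For $\varphi,\psi:Z\to[0,1]$, write $\langle\varphi\rangle$ for the average of $\varphi$, and put

$$A=\langle\varphi\rangle\langle\psi\rangle,\qquad B_a=\frac1N\sum_y\varphi(y)\psi(\bar y).$$

This particular group is used only for the inequality

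$$\frac1N\sum_a(B_a-A)^2\le\frac2{q-1}.\tag{1}$$

This is the convolution inequality for quasirandom groups (Gowers, 2008; Babai, Nikolov and Pyber, 2008). It bounds the left side by $1/D$ when every nontrivial irreducible representation has dimension at least $D$. For $SL_2(\mathbb F_q)$, one can take $D=(q-1)/2$.

**Actions and payoffs.** In each period, a player either *waits* or *speaks*. A speech consists of a report in $Z$ and a list of $\ell$ elements of $Z$. One speaker *guesses* another if the latter's report is on his list. A speech is a *lie* if the report differs from the speaker's type, and is *honest* otherwise. Every speech of an idle type is a lie.

The reference payoff $x_i^\circ$ is given by the following table, less a cost of $3MK$ if player $i$ lies.

| Opponents who speak | Player $i$ waits | Player $i$ speaks |
|---|---|---|
| none | $-g$ | $0$ |
| one | $1$ | $g$ if he guesses that opponent; $0$ otherwise |
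| two | $-M$ if at least one of them guesses the other; $-g$ otherwise | $-M$ if the three reports are linked and he guesses neither opponent; $0$ otherwise |

Let $w$ be the profile in which everyone waits.

Each entry has a purpose. A player who speaks first and alone risks the loss $M$ in the next period. If two players start together, each would rather collect the payoff $1$. If all three start together, each would rather wait than risk a linked triple. Finally, the idle types act like the commitment types of Kreps and Wilson (1982). They keep waiting on the equilibrium path, so nobody can be forced to speak by a threat that involves lying.

In Lemmas 1–3, unless stated otherwise, payoffs are $x^\circ$ and the prior is supported on $Z^3$. A player's type is *public* if the prior gives it probability one. Statements about types refer to types with positive probability.

LEMMA 1. *(i) No lie occurs on an equilibrium path. This holds for any prior and any payoffs within $1$ of $x^\circ$.*

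*(ii) An active type has minmax payoff at least $-M/\ell$. If he knows the type of one opponent, he can secure a value of at least $-\xi$.*

*(iii) The three stage payoffs sum to at most $2$. A player whose type is public has equilibrium value at most $2K+1$.*

PROOF: (i) A lie yields at most $(M+1)K-3MK$. Waiting forever yields at least $-(M+1)K$, which is larger.

(ii) Against independent mixed actions, let player $i$ speak honestly and list the $\ell$ most likely reports of $j$. His payoff is negative only if $j$ reports an unlisted $y$ and $k$ reports $\bar y$. This has probability

$$\sum_{y\text{ unlisted}}\Pr(j\text{ reports }y)\Pr(k\text{ reports }\bar y)\le1/\ell .$$

If he knows one opponent's type, his forecast of their actions is a product measure in every period. He can therefore secure $-KM/\ell\ge-\xi$.

(iii) With zero, one, two or three speakers, the sum is at most $-3g$, $2$, $\max\{2g-M,-g\}$ or $0$, respectively. If $\theta_i$ is public, both opponents secure $-\xi$. This leaves at most $2K+2\xi$ for $i$. ▮

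LEMMA 2. *Suppose that $\theta_i$ and $\theta_j$ are public, and consider any equilibrium.*

*(i) If $\theta_k$ is also public, everyone speaks in every period, and all values are at most $0$.*

*(ii) In general, the values of $i$ and $j$ are at most $1+\xi$, and the value of each type of $k$ is at most $2K+1$.*

PROOF: Suppose that a player knows both opponents' types and that they do not lie. An honest speech listing both types gives him $0$, $g$ or $0$ in the three rows of the table. In every row, this exceeds the payoff from waiting by at least $g-1$. Afterwards he can secure $-\xi$. So he waits on the path only if his expected discounted continuation value from waiting is at least $g-2$.

(i) Continuation values are at most $2K+1<g-2$, so nobody waits. When all speak, no payoff is positive.

(ii) A type of $k$ earns at most $1$ per period until he speaks, at most $g$ when he first speaks, and at most $0$ afterwards, by (i). His value at any history on the path is thus at most $g+K$. Since $(1-\delta)g\ge16K$, we have $\delta(g+K)<g-2$. Hence every type of $k$ speaks in the first period, and all continuation values are at most $0$.

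Let $v$ be $g$ times the probability that exactly one of $i,j$ speaks in the first period. Every type of $k$ has a value between $v-\xi$ and $v$. By Lemma 1, the expectation of these values is at most $2K+2\xi$. Therefore $v\le2K+3\xi\le2K+1$.

Player $i$ earns more than $1$ in the first period only if he guesses $k$ while $j$ waits. In that event $j$ earns $-M$. Since $j$ earns at most $g$ otherwise and has value at least $-\xi$, the event has probability at most $(g+1)/M$. So the value of $i$ is at most $1+g(g+1)/M\le1+\xi$. The same holds for $j$. ▮

The next lemma shows that a lone first speaker is punished in every continuation equilibrium. The functions $\varphi$ and $\psi$ will be the probabilities that his opponents' types have waited so far.

LEMMA 3. *Suppose that $\theta_i=a$ is public and that the prior $\nu$ on $(\theta_j,\theta_k)$ is proportional to $\mu^\circ(y,z\mid a)\varphi(y)\psi(z)$, where*

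$$B_a\ge\frac34A\qquad\text{and}\qquad B_a\ge\frac{16\ell}{p^2N}.\tag{2}$$

*Then the value of player $i$ is at most $-2gK^2$ in every equilibrium.*

PROOF: We have $\mu^\circ(y,z\mid a)=(1-p)/N^2+(p/N)\mathbf 1\{z=\bar y\}$. The normalizing constant of $\nu$ is $(1-p)A+pB_a$, which lies between $pB_a$ and $\frac43B_a$.

Call a pair $(y,\bar y)$ *regular* if $\varphi(y)\ge\langle\varphi\rangle/4$ and $\psi(\bar y)\ge\langle\psi\rangle/4$. The other pairs contribute at most $A/2\le\frac23B_a$ to $B_a$. Hence

$$\nu(\text{regular pairs})\ge p/4.\tag{3}$$

For a regular pair,

$$\nu(\bar y\mid y)\ge\frac{p\psi(\bar y)}{p\psi(\bar y)+(1-p)\langle\psi\rangle}\ge\frac p4,\tag{4}$$

and likewise $\nu(y\mid\bar y)\ge p/4$.

We first show that both members of a regular pair speak at once. Suppose that type $y$ of player $j$ waits with positive probability in the first period. Conditional on his type, let $\alpha$ be the probability that $i$ speaks, $\beta$ the probability that $k$ speaks, and $\gamma\le\beta$ the probability that $k$ speaks and has type $\bar y$. By (4), $(1-\beta)+\gamma\ge p/4$.

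The actions of $i$ and $k$ are independent. An honest speech listing $a$ and $\bar y$ therefore yields a value of at least

$$g\alpha(1-\beta)+g(1-\alpha)\gamma-\xi.$$

If $y$ waits and $k$ speaks, the continuation value of $y$ is at most $2K+1$, by Lemma 2. If both wait, it is at most $g+K+2$. Indeed, he earns at most $1$ per period until he speaks, then at most $g$, and then a value of at most $1+\xi$. So waiting yields at most

$$1-g(1-\alpha)(1-\beta)-g\alpha\beta+\delta(1-\beta)g+2K+1.$$

The advantage of speaking is at least

$$(1-\delta)g(1-\beta)+g\gamma-(2K+3)\ \ge\ \frac{gp}{4K}-(2K+3)=2K-3>0,$$

a contradiction. The argument for $\bar y$ is symmetric.

We next find an equilibrium action of $i$ that gives him $-M$ with probability at least $p/8$. There are two cases.

Suppose that $\alpha>0$, and take a speech that he uses. At most $2\ell$ pairs $(y,\bar y)$ have a member on its list. By (2), their total probability is at most $2\ell/(NpB_a)\le p/8$. At every other regular pair he earns $-M$. The claim follows from (3).

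Suppose that $\alpha=0$. Then, for each regular pair, type $y$ must list $\bar y$. Otherwise he could put $\bar y$ in place of the listed report that $k$ is least likely to make. This would raise his stage payoff by at least $g(p/4-1/\ell)\ge2K^2$. By Lemmas 1 and 2, it would cost at most $1+2\xi$ in continuation value. Thus $i$, who waits, earns $-M$ at every regular pair.

In either case, Lemma 1(iii) bounds the value of $i$ by

$$-pM/8+g+2K+1=-4g^2K+g+2K+1\le-2gK^2.\qquad▮$$

It remains to study who speaks first. Let $\tau_j\in\{1,2,\dots,\infty\}$ be the first period in which $\sigma_j(\theta_j)$ speaks when both opponents always wait. Let $L_j$ be the list used then, with $L_j=\emptyset$ if $\tau_j=\infty$. Given $\theta$, draw these objects independently across players. They describe actual play through period $\min_j\tau_j$.

Say that $\sigma$ *starts honestly* if this first speech is almost surely honest for every active type.

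LEMMA 4. *Fix $t$. As $q\to\infty$, we have $\Pr(\tau_i=t)\to0$ for each $i$. The convergence is uniform over $\delta$ and over the equilibria of $(x^\circ,\mu^\circ,\delta)$ that start honestly.*

PROOF: Take the least $t$ for which the statement fails. Along some sequence of primes, discount factors and equilibria, $\Pr(\tau_r=t)\to\rho_r$ for $r=1,2,3$, with $\rho_i>0$ for some $i$. By minimality of $t$, $\Pr(\tau_r<t)\to0$. Put

$$m_0=(1-\rho_j)(1-\rho_k),\qquad m_2=\rho_j\rho_k,\qquad m_1=1-m_0-m_2.$$

All but a vanishing fraction of the types $a$ of player $i$ have the following two properties, with uniform error terms.

(a) Given $\theta_i=a$, the probability that $\theta_k\in L_j$ or $\theta_j\in L_k$ is $o(1)$.

(b) Given $\theta_i=a$, the probabilities that no opponent speaks before $t$ and that zero, one or two speak at $t$ are $m_0+o(1)$, $m_1+o(1)$ and $m_2+o(1)$. This holds under each of the two components of $\mu^\circ$.

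For (a), pairwise independence bounds the unconditional probability by $2\ell/N$, and Markov's inequality applies. For (b), apply (1) and Markov's inequality with $\varphi(y)$ equal to $\Pr(\tau_j=t\mid y)$ or $\Pr(\tau_j>t\mid y)$, and with $\psi$ defined similarly for $k$.

Since $\rho_i>0$, we can choose such a type $a$ with $\Pr(\tau_i=t\mid a)>0$. We compare two plans for him after $t-1$ periods of waiting. Neither involves lying, so values lie in $[-MK,MK]$, and events of probability $o(1)$ are negligible.

The first plan is to make an equilibrium speech and continue with the equilibrium. He guesses an opponent with probability $O(\ell/N)=o(1)$.

- If nobody else speaks, he earns $0$ now. When $m_0>0$, property (b) gives (2) for large $q$, with $\varphi,\psi$ the probabilities of waiting through period $t$. By Lemma 3, his discounted continuation value is at most $-2gK$.
- If one opponent speaks, he earns $0$ now, apart from a negligible event. By Lemma 2, his discounted continuation value is at most $\delta(1+\xi)\le1-3\xi$.
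- If both speak, his current payoff and continuation value are at most $0$. The probability that both speak and he earns $-M$ is at least $pm_2-o(1)$.

This plan therefore yields at most

$$-2gKm_0+(1-3\xi)m_1-pMm_2+o(1).\tag{5}$$

The second plan is to wait until some opponent speaks. That speech is honest, so he then knows an opponent's type and can secure $-\xi$. By (a), he suffers $-M$ while waiting only with probability $o(1)$. This plan yields at least

$$-gKm_0+m_1-gm_2-\xi-o(1).\tag{6}$$

The difference between (6) and (5) is

$$gKm_0+3\xi m_1+(pM-g)m_2-\xi-o(1)\ \ge\ 2\xi-o(1).$$

This contradicts the optimality of the first plan. ▮

PROOF OF THEOREM 2: Choose $W\ge1$ with $(1-1/K)^WMK\le1/2$. By Lemma 4, we can fix $q$ so that $16\ell/(p^2N)\le3/4$ and every equilibrium of $(x^\circ,\mu^\circ,\delta)$ that starts honestly satisfies

$$\Pr(\tau_j\le W)\le\frac1{4MK}\quad\text{for all }j.\tag{7}$$

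For $0<\eta\le\epsilon/2$, let $X_\eta$ consist of the payoff functions at sup-distance less than $\eta$ from $x^\circ$. Let $\mathcal M_\eta$ consist of the priors at distance less than $\eta$ from $\mu^\circ$ that give positive probability to every profile with exactly one active player. Both sets are open. We show that they satisfy (i) for some $\eta$.

Suppose not. Then there are such games $(x^r,\mu^r,\delta^r)\to(x^\circ,\mu^\circ,\delta)$ with equilibria $\sigma^r$ in which someone speaks with positive probability. Periods in which everyone surely waits leave the prior unchanged. Deleting them, we may assume that a speech occurs with positive probability in period 1. It is honest, by Lemma 1(i). Passing to a subsequence, we may assume that it is always the same speech of the same active type $a$ of player $i$, and that $\sigma^r\to\sigma$ pointwise. By continuity, $\sigma$ is an equilibrium of $(x^\circ,\mu^\circ,\delta)$.

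Each $\sigma^r$ starts honestly. Indeed, with positive probability any given active type faces two idle types, who always wait on the path. His first speech against waiting opponents is thus on the path, and so is honest. The property passes to the limit. Hence $\sigma$ satisfies (7), and by pairwise independence, (7) also holds for $j\ne i$ conditional on $\theta_i=a$.

Against $\sigma_{-i}$, waiting forever therefore gives type $a$ at least

$$-gK-\frac{2}{4MK}\,MK-\delta^WMK\ \ge\ -gK-1.\tag{8}$$

Now consider the history in which he makes his speech in period 1 and both opponents wait. For large $r$, it has positive probability under $\sigma^r$. The posteriors at this history converge to the prior $\nu$ of Lemma 3, where $\varphi$ and $\psi$ are the first-period waiting probabilities under $\sigma$. So the continuation of $\sigma$ is an equilibrium for $\nu$, even if the history has probability zero under $\sigma$.

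By (7), $B_a\ge3/4$, so (2) holds. The limiting value of the speech is consequently at most

$$\tfrac34(-2gK)+\frac{2}{4MK}\,MK\ <\ -gK-1.$$

Together with (8), this shows that the speech is not optimal for large $r$. This contradiction proves (i).

For (ii), an active type earns at most $-g+1$ at $w$, while his minmax payoff is at least $-M/\ell-1\ge-2$. All three players are active with probability at least $1-\eta$. The Observation applies.

For (iii), every prior in $\mathcal M_\eta$ is within $p+\eta\le\epsilon$ of the uniform distribution on $Z^3$. Next, draw $\theta$ from $\mu^\circ$ and independently choose a set of players to be made idle. Give each two-player set probability $\lambda^2$, each singleton probability $\lambda-2\lambda^2$, and the empty set the rest. Each player is then idle with probability $\lambda$, and each pair with probability $\lambda^2$. So types are pairwise independent. For small $\lambda>0$, this prior belongs to $\mathcal M_\eta$. Some player is always active, so convergence fails at every profile in its support. ▮

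The shortfall in Theorem 2 is small compared with the largest payoffs of the game. This is unavoidable so close to independence. Under $\mu^\circ$, each type's belief is within $p$ of a product measure, so he can secure his minmax payoff less $p$ times the range of payoffs. In terms of behavior, however, the failure is complete. By Lemma 2(i), at the reference payoffs with three active types, everybody always speaks in every Nash equilibrium of the realized game. In the Bayesian game, nobody ever does.

## 4 A convergence result

Call a player *uninformed* if one of his types has probability one, and *informed* otherwise. For the existence of a converging equilibrium, KL's assumption is needed only for informed players. The reason is that an uninformed player's actions reveal nothing, so the others can rationally ignore them.

THEOREM 3. *Suppose that every informed player has independent beliefs. Then, for all payoffs and every $\delta\in(0,1)$, some equilibrium converges. In particular, this holds for every prior with at most two informed players.*

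The second half of the proof adapts the passage from subjective to Nash equilibrium in Kalai and Lehrer (1993b).

PROOF: Normalize payoffs to $[0,1]$, and let $I$ be the set of informed players. Call a strategy *blind* if it depends on the history only through the actions of $I$.

We first obtain a blind equilibrium. Truncate the game, and let everybody observe only his own type and the past actions of $I$. Replace each uninformed player by one agent per period, who receives that period's payoff. This finite game has perfect recall, so it has an equilibrium in behavior strategies. Let $\sigma$ be a pointwise limit point as the horizon grows. Each informed type is then optimal among blind strategies. Each uninformed player maximizes his expected stage payoff at every history of $I$ that has positive probability.

The profile $\sigma$ is an equilibrium of the original game. Given the actions of $I$, the past actions of uninformed players carry no information about types and have no effect on blind opponents. An informed player could simulate them privately without changing his expected payoff in any period. An uninformed player cannot affect his opponents' play, so myopic behavior is optimal for him.

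Now fix $\theta$ with $\mu(\theta)>0$. The true distribution of play is absolutely continuous with respect to each player's forecast. By Blackwell and Dubins (1962), the distance between their conditional distributions given $h(t)$ tends to zero almost surely.

Take a history on the path at which all these distances are at most $\eta$, and let $f=\sigma(\theta)_{h(t)}$. For $i\in I$, the posterior over opponents' types is still a product measure. By Kuhn's theorem, his belief is equivalent to a profile $f^i_{-i}$ of blind behavior strategies, to which $f_i$ is a best response.

Given $\epsilon>0$, choose $T$ and $\gamma>0$ with $\delta^T\le\epsilon$ and $T\gamma\sum_i|S_i|\le\epsilon$. An informed player $i$ *strays* if, in one of the next $T$ periods, he takes an action to which $f_i$ gives probability less than $\gamma$. Define $\hat f$ as follows. Everyone follows $f$ until someone strays. If $i$ is the first to do so, with ties broken by index, then each $j\ne i$ follows $f^i_j$ from the next period on.

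The profile $\hat f$ is blind. Straying has probability at most $\epsilon$, so $m(\hat f)$ is within $\epsilon$ of $m(f)$. It remains to bound the gain from a deviation $f_i'$.

Suppose that $i$ is uninformed. His actions do not affect his opponents. Hence any strategy's payoffs against $\hat f_{-i}$ and against $f_{-i}$ differ by at most $\epsilon$. Its payoffs against $f_{-i}$ and against his belief differ by at most $\eta$. Since $f_i$ is optimal against his belief,

$$u_i(f_i',\hat f_{-i})\le u_i(\hat f)+2\epsilon+2\eta.$$

Suppose that $i$ is informed. Let $\tilde f_{-i}$ follow $f_{-i}$ until $i$ strays, and $f^i_{-i}$ afterwards. Play against $\hat f_{-i}$ and against $\tilde f_{-i}$ differs only if another player strays no later than $i$. This has probability at most $\epsilon$.

To compare $\tilde f_{-i}$ with $f^i_{-i}$, take a history $h'$ of length less than $T$ on which $i$ has not strayed, and a next action profile $s_{-i}$. The probability of $(h',s_{-i})$ is the product of a factor due to $i$ and a factor due to his opponents. Under $f_i$, the first factor is at least $\gamma^T$. So the opponents' factors under $f_{-i}$ and $f^i_{-i}$ differ by at most $\eta\gamma^{-T}$. After $i$ strays, $\tilde f_{-i}$ and $f^i_{-i}$ agree. Thus, against any $f_i'$, their distributions over the first $T$ periods differ by at most $C\eta$, where $C=|S|^T\gamma^{-T}$. Therefore

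$$u_i(f_i',\hat f_{-i})\le u_i(f_i',f^i_{-i})+2\epsilon+C\eta\le u_i(f_i,f^i_{-i})+2\epsilon+C\eta\le u_i(\hat f)+3\epsilon+(C+1)\eta.$$

Since $\eta$ can be taken to tend to zero, $\hat f$ is a $4\epsilon$-Nash equilibrium for all large $t$. So $\sigma$ converges.

Finally, with at most two informed players, each of them is uncertain about at most one opponent, and hence has independent beliefs. ▮

COROLLARY. *A converging equilibrium exists in every game of Section 2 with at most $d$ informed players if and only if $d\le2$. This remains true if the discount factor is fixed at any value in $(0,1)$.*

## 5 Concluding remark

With three privately informed players, the independence assumption of Kalai and Lehrer cannot be replaced by a refinement of equilibrium, by genericity of payoffs, or by pairwise independence. Nor is there a positive amount of correlation, measured in total variation, that is harmless in all games. Rational players who predict the future perfectly may have no equilibrium that ever takes them to Nash play.

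Three questions remain open. The threshold in the Corollary concerns the number of informed players, and I have not characterized the individual priors for which a converging equilibrium always exists. The game in Theorem 2 depends on the bound on patience, and I do not know whether one finite game can work for all discount factors near one. Finally, the players have no free messages, and I do not know whether adding cheap talk always creates a converging equilibrium.
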